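# The Limits of Closed-Form Robust Reconstruction in Residue Number Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large integer can be made recoverable from erroneous remainders by giving the moduli common factors or by reducing the dynamic range. The first mechanism has closed-form decoders. We prove that the second, in the worst case over the moduli, gives a closed form no gain by any fixed power. Here a closed form is a finite list of formulas, fixed while the moduli vary, built from addition, subtraction, multiplication, integer division, gcd and modular inversion. For any fixed number of moduli and any pattern of common factors, we determine the exponents of range and error that closed forms can guarantee, apart from the boundary of the region. They are those of the multi-stage robust Chinese remainder theorem. In particular, every closed form fails for some co-prime pairs of moduli of size about $M$ at range $M^{1+\varepsilon}$ and error $M^{\varepsilon}$, although these pairs support range $M^{3/2-\varepsilon}$ and error $M^{1/2-\varepsilon}$. The bound assumes that no data are precomputed from the moduli beyond their shared-factor decomposition. For two moduli, a bounded number of operations suffices once the parameters of the level are supplied.

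**Index Terms:** Chinese remainder theorem, closed-form reconstruction, dynamic range, lower bounds, residue number systems.

## I. Introduction

The Chinese remainder theorem (CRT) recovers an integer from its remainders, but a small error in one remainder can destroy the result. The robust remaindering problem asks for a reconstruction whose error is comparable to the remainder errors. It raises two questions: 1) Which pairs of dynamic range and error bound allow such a reconstruction? 2) For which of these pairs can it be written as a formula? This paper concerns the second question.

Wang and Xia [1] gave a closed-form decoder for moduli with a common factor, and Xiao, Xia and Wang [2] extended it to general moduli by combining groups in several stages. Parhami [3] showed that a smaller dynamic range can also provide robustness. For two moduli, Xiao, Xia and Huo [4] found the exact trade-off, which has one level for each step of the Euclidean algorithm. They also used it in a cascade for more moduli. Later work characterized the trade-off for arbitrary moduli [5] and for unequal error bounds [6], with decoders based on search, and designed moduli for it [7].

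The first and last levels in [4] are decoded by formulas of fixed length. At an intermediate level, the method runs a recursion and searches a table. It is natural to ask whether a formula could replace them, perhaps at the price of part of the range or of the error bound.

We show that, in the worst case over the moduli, no fixed power of the gain can be kept. Fix any number of moduli and any pattern of common factors, and write the range as $M^\rho$ and the error bound as $M^\theta$. Merging groups as in [2] reaches a range exponent $\rho^*(\theta)$. Theorem 1 treats any pair with $\rho>\rho^*(\theta)$ that lies strictly inside the capability of some moduli of the pattern. It gives moduli with essentially the same capability on which a prescribed closed form fails. For $L$ pairwise co-prime moduli of size about $M$ and $0<\theta<1$, we have $\rho^*(\theta)=1$, whereas every $\rho<L-(L-1)\theta$ is feasible for suitable moduli.

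The closest earlier lower bounds concern exact problems. Mansour, Schieber and Tiwari [8] and van den Dries and Moschovakis [9] showed that the gcd needs an unbounded number of arithmetic operations, even with integer division. For polynomials, Ferman [10] showed that the complete extended Euclidean scheme and normalized Padé approximation have no piecewise arithmetic circuits of polynomial size and constant depth. Our bound is over the integers, treats gcd and modular inversion as single operations, and holds arbitrarily far inside the region of unique decoding.

The proof draws on several older ideas. Evaluating polynomials at highly divisible integers is in the spirit of [8], [9]. Studying a tower of fields through differentials follows Liouville's theory of integration and Ax [11]. Lemma 5 adapts the classical count of formal functions along a curve with ample normal bundle [12]. We combine these with a height count, which shows that the operations of a formula can be removed one at a time by differentiation.

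Section II fixes the model and reviews the known methods. Section III passes from integers to polynomials, and Section IV analyzes the resulting computations. Section V proves the lower bound. Section VI returns to two moduli, and Section VII concludes.

*Notations:* The remainder of $a$ modulo $b$ is $|a|_b$, and $[x]=\lfloor x+1/2\rfloor$. The degree of a rational function is the degree of its numerator minus that of its denominator. The degree of a vector is the largest degree of an entry.

## II. Preliminaries

Write $N=n_im_i+r_i$ with $0\le r_i<m_i$ for $1\le i\le L$. We observe integers $\tilde r_i\in[0,m_i)$ whose errors $\triangle r_i=\tilde r_i-r_i$ satisfy $|\triangle r_i|\le\tau$. The task is to find the folding integers $n_i$, given that $0\le N<D$. If $4\tau<\min_i m_i$, any estimate $\hat N$ within $\tau$ of $N$ gives $n_i=[(\hat N-\tilde r_i)/m_i]$. A lower bound for folding integers therefore applies to robust reconstruction.

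A *collision* for $(D,\tau)$ is a nonzero $\mathbf k\in\mathbb Z^L$ with

$$|k_im_i|\le D,\qquad |k_im_i-k_jm_j|\le4\tau\qquad\text{for all }i,j.$$

Two folding vectors that are consistent with one observation differ by a collision. If there is no collision, the observation thus determines the folding integers. Up to endpoint conventions, this condition is also necessary [5].

### A. The Two-Modular Trade-Off

Let $m_1=m\Gamma_1$ and $m_2=m\Gamma_2$, with $1<\Gamma_1<\Gamma_2$ co-prime. Put $\sigma_{-1}=\Gamma_2$, $\sigma_0=\Gamma_1$ and $\sigma_i=|\sigma_{i-2}|_{\sigma_{i-1}}$, ending with $\sigma_{K+1}=1$ and $\sigma_{K+2}=0$. Starting from $(p_{-1},q_{-1})=(0,1)$ and $(p_0,q_0)=(1,0)$, put

$$(p_i,q_i)=(p_{i-2},q_{i-2})+\lfloor\sigma_{i-2}/\sigma_{i-1}\rfloor(p_{i-1},q_{i-1}).$$

Consecutive pairs form a basis of $\mathbb Z^2$, and

$$q_i\Gamma_2-p_i\Gamma_1=(-1)^{i+1}\sigma_i,\qquad q_{i+1}\sigma_i+q_i\sigma_{i+1}=\Gamma_1. \tag{1}$$

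**Proposition 1** ([4, Theorem 2])**.** *Let $1\le j\le K+1$. Under the condition*

$$-m\sigma_j/2\le\triangle r_1-\triangle r_2<m\sigma_j/2, \tag{2}$$

*the dynamic range is $D_j=\max(p_{j+1}m_1,q_{j+1}m_2)$.*

In [4] this range is written as $\min_i m_i(1+\ddot n_{i,j})$. For $j\le K$, the recursions there give $(\ddot n_{1,j},\ddot n_{2,j})=(p_{j+1}-1,q_{j+1})$ for odd $j$ and $(p_{j+1},q_{j+1}-1)$ for even $j$, so the two expressions agree. For $j=K+1$, both equal the lcm.

### B. Factor Patterns and the Multi-Stage Robust CRT

A *pattern* consists of symbols $g_1,\dots,g_S$ with positive integer weights $w_1,\dots,w_S$, and monomials $m_1,\dots,m_L$ in these symbols. The weight $w(\mu)$ of a monomial is the sum of the weights of its factors, with multiplicity.

A *realization* assigns pairwise co-prime positive integers $g_a=M^{w_a+o(1)}$ to the symbols, along a sequence $M\to\infty$. A pair $(\rho,\theta)$ is *feasible* for the realization if there is no collision for $(M^\rho,M^\theta)$ when $M$ is large. Error exponents are always taken in the interval $0<\theta<\min_i w(m_i)$.

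Start with each modulus in its own group. Merge two groups whenever the gcd of their lcms has weight at least $\theta$. By induction, every group formed in this way lies inside a group of any terminal partition, so the outcome does not depend on the order. Let $\eta_1,\dots,\eta_\ell$ be the lcms of the final groups, and define

$$\rho^*(\theta)=\max_j w(\eta_j).$$

A *formula* is a finite sequence of operations applied to the inputs, integer constants and earlier results. The operations are $a+b$, $a-b$, $ab$, $\lfloor a/b\rfloor$, $\gcd(a,b)$, and the inverse of $a$ modulo $b$ taken in $[0,b)$. An undefined operation returns $0$.

A *closed form* is a finite list of formulas with an arbitrary rule for selecting among them. This covers rounding, remainders, lcm, rational arithmetic and any finite case distinction.

**Proposition 2** ([1], [2])**.** *If $\rho<\rho^*(\theta')$ for some $\theta'>\theta$, one closed form finds the folding integers for $D=M^\rho$ and $\tau=M^\theta$, in every realization and for all large $M$.*

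To see this, suppose that $|N|_\eta$ and $|N|_{\eta'}$ are known within $\tau<\gcd(\eta,\eta')/4$. One rounding gives their exact difference. One modular inversion then gives $N$ modulo $\operatorname{lcm}(\eta,\eta')$ within $\tau$. Repeating this along the merges for $\theta'$ reaches a group whose lcm exceeds $D$.

## III. From Integers to Polynomials

Let $\mathcal R=\mathbb Z+X\mathbb Q[X]$, ordered by the sign of the leading coefficient. Every element of $\mathcal R$ takes an integer value at $X=\nu!$ for large $\nu$.

For a field $F$ of characteristic zero, consider four ways to produce a polynomial from earlier polynomials $f,g\in F[X]$.

- **(O0)** Take an element of $F$, a power of $X$, $f\pm g$, or $fg$.
- **(O1)** For $g\ne0$, take any polynomial $v$ with $\deg(f-vg)\le\deg g$.
- **(O2)** For $f,g\ne0$, take any polynomial $u$ with $\deg u\le\deg g$ and $uf-vg=1$ for some $v\in F[X]$.
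- **(O3)** For $f,g\ne0$, take a gcd of $f$ and $g$, with any nonzero scaling.

**Lemma 1.** *The Euclidean algorithm terminates in $\mathcal R$. If the inputs of a formula are values at $X=\nu!$ of fixed elements of $\mathcal R$, then so are all its results for large $\nu$. Each operation corresponds to at most two steps (O0)–(O3) and at most doubles the largest degree.*

*Proof.* Write $f/g=Q+O(1/X)$ with $Q\in\mathbb Q[X]$. Then $Q-Q(0)\in\mathcal R$. The function $f/g-Q+Q(0)$ converges and is eventually monotone, so its floor is eventually constant. Hence integer division stays in $\mathcal R$ and has type (O1).

In the Euclidean algorithm, the remainders at least halve every two steps. If it did not terminate, their degrees would become constant. The quotients would then be integers. The leading coefficients would be positive members of one cyclic subgroup of $\mathbb Q$ and would tend to zero, which is impossible.

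The algorithm therefore gives a common divisor and a Bézout identity in $\mathcal R$. These specialize to the integer gcd and, after one division, to the modular inverse. The steps have types (O3) and (O2). Degenerate cases return $0$ or an operand up to sign. ∎

Given $n$, we realize each symbol by a polynomial

$$g_a=1+c_{a,1}X+\dots+c_{a,w_an}X^{w_an},\qquad M=X^n,\qquad X=\nu!, \tag{3}$$

with positive integer coefficients. We say that a property holds for *general* coefficients if it holds outside the zero set of some nonzero polynomial.

General $g_a$ are pairwise co-prime in $\mathbb Q[X]$. The gcd in $\mathcal R$ of two of them is then an integer dividing their constant terms, so it is $1$. Thus (3) is a realization. The next lemma shows that it is nearly as good as any other. We always take $n$ divisible by the denominators of the rational exponents in use.

**Lemma 2.** *Suppose that $(\rho_2,\theta_2)$ is feasible for some realization. Let $\rho_1<\rho_2$ and $\theta_1<\theta_2$ be rational, with $\rho_1>\max_i w(m_i)$. For all large $n$ and general coefficients, $(\rho_1,\theta_1)$ is feasible for (3).*

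*Proof.* Consider polynomial vectors $\mathbf k$ satisfying

$$\deg k_i\le(\rho_1-w(m_i))n,\qquad \deg(k_im_i-k_1m_1)\le\theta_1n. \tag{4}$$

This is a homogeneous linear system in the coefficients of $\mathbf k$. We first show that it has only the zero solution for general coefficients in (3).

Suppose not. Solvability is a closed condition and is unchanged by scaling each $g_a$. The system then has a nonzero solution for all polynomials $g_a$ of degree at most $w_an$.

Take a member of the given feasible realization, with $M$ large compared with $n$. Write its factors in base $B=\lceil M^{1/n}\rceil$. The digits define polynomials of degree at most $w_an$. Fix a small $\epsilon>0$ and raise all bounds in (4) by $\lfloor\epsilon n\rfloor$. Multiplying one solution by powers of $X$ shows that the solution space now has dimension at least $\epsilon n$.

Siegel's lemma states that an integer system of rank $R$ in $U>R$ unknowns, with coefficients bounded by $H$, has a nonzero integer solution bounded by $(UH)^{R/(U-R)}$. Here $U=O(n)$ and $H=O_n(B^{O(1)})$. So there is a solution with coefficients $O_n(B^{C/\epsilon})$, where $C$ does not depend on $n$.

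Divide this solution by the largest power of $X-B$ that divides all its entries. The degree bounds persist. By the standard bound for factors of integer polynomials, the coefficients grow by a factor $O_n(1)$. Evaluating at $B$ gives a nonzero integer vector with

$$|k_im_i|\le M^{\rho_1+\epsilon+O(1/(\epsilon n))},\qquad |k_im_i-k_jm_j|\le M^{\theta_1+\epsilon+O(1/(\epsilon n))}.$$

For small $\epsilon$ and large $n$, this contradicts the feasibility of $(\rho_2,\theta_2)$.

Now fix general coefficients, and define a matrix $A$ over $\mathbb Q(X)$ by

$$A\mathbf k=\big(X^{-\rho_1n}k_1m_1,\ X^{-\theta_1n}(k_im_i-k_1m_1)_{i\ge2}\big).$$

Column reduction [13] gives $G\in GL_L(\mathbb Q[X])$ with $AG=W\operatorname{diag}(X^{\lambda_i})$, where $W$ tends to an invertible matrix as $X\to\infty$. Since (4) has no nonzero solution, every $\lambda_i\ge1$.

For an integer $X$ and a nonzero $\mathbf k\in\mathbb Z^L$, the vector $G(X)^{-1}\mathbf k$ is nonzero and has bounded denominators. Hence, for large $X$, the norm $\|A(X)\mathbf k\|_\infty$ is at least a positive constant times $X$, uniformly in $\mathbf k$. This excludes collisions. ∎

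For the rest of this section and Section IV, fix rational $\rho,\theta$ with $\rho>\rho^*(\theta)$. The final groups then satisfy

$$w(\gcd(\eta_i,\eta_j))<\theta<w(\eta_j)<\rho\qquad(i\ne j). \tag{5}$$

Let $N$ be a polynomial of degree $\rho n-1$, and let $e_1,\dots,e_\ell$ be polynomials of degree $\theta n-1$. We call $g_a$, $N$ and $e_j$ the *free polynomials*. Their unspecified coefficients form a vector $\mathbf c$ of length $P$. Note that $P$ is at least the sum of their degrees.

A *run* is a sequence of polynomials that starts with the free polynomials and continues by steps (O0)–(O3), in two phases.

1. It forms the $\eta_j$, then quotients $l_j$ of $N$ by $\eta_j$ in the sense of (O1), and then the observations $y_j=N-l_j\eta_j+e_j$.
2. It performs steps whose operands are *public*. The public terms are the $g_a$, the $y_j$ and the results of this phase.

Our aim is to show that no $l_j$ can be public.

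## IV. Differentials of a Run

In this section $\mathbf c$ is a vector of indeterminates, and $F$ is the algebraic closure of $\mathbb Q(\mathbf c)$. For each $n$ in an infinite set, we are given a run $f_1,\dots,f_s$ over $F$, with $s$ bounded and all degrees $O(n)$. Its first $i_0$ terms are the free polynomials.

All objects depend on $n$, and "bounded", $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. We pass to infinite subsets freely. In particular, any choice among boundedly many alternatives may be assumed independent of $n$.

### A. Orders and Heights

Let $E\subset F$ be an algebraically closed field of transcendence degree $o(n)$ over $\mathbb Q$ that contains the constants used in (O0). Let $\partial_1,\dots,\partial_{P'}$ be the partial derivatives for a transcendence basis of $F/E$, so $P'=P-o(n)$. Extend them to $F(X)$ by $\partial_iX=0$, and put

$$d\phi=(\partial_1\phi,\dots,\partial_{P'}\phi)\in F(X)^{P'}.$$

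Let $\Omega_i$ be the $F(X)$-span of $df_1,\dots,df_i$, and let $K_i=\{\phi:d\phi\in\Omega_i\}$. By the Jacobian criterion, $K_i$ is the algebraic closure of $E(X,f_1,\dots,f_i)$ in $F(X)$. In particular, $K_0=E(X)$. Step $i$ is *proper* if $\Omega_i\ne\Omega_{i-1}$.

For $x\in F$, let $\operatorname{ord}_x$ be the order of vanishing at $X=x$, and let $\operatorname{ord}_\infty=-\deg$. The order of a vector is the least order of an entry. *Regular* means of nonnegative order. The quotient rule shows that $d\phi$ is regular wherever $\phi$ is, and that

$$\operatorname{ord}_x d\phi\ge\operatorname{ord}_x\phi-1\quad(x\in F),\qquad \deg d\phi\le\deg\phi. \tag{6}$$

For a subspace $\Lambda\subset F(X)^{P'}$, let $\lambda$ be the wedge product of a basis. The *height* of $\Lambda$ is $h(\Lambda)=-\sum_x\operatorname{ord}_x\lambda$, with the sum over $F\cup\{\infty\}$. If $\omega_1,\dots,\omega_r$ represent a basis of $\Omega/\Lambda$, put

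$$\operatorname{ord}^\Lambda_x(\omega_1\wedge\dots\wedge\omega_r)=\operatorname{ord}_x(\lambda\wedge\omega_1\wedge\dots\wedge\omega_r)-\operatorname{ord}_x\lambda .$$

This number depends only on the classes modulo $\Lambda$, and it is at least $\sum_j\operatorname{ord}_x\omega_j$. Also,

$$\sum_x\operatorname{ord}^\Lambda_x(\omega_1\wedge\dots\wedge\omega_r)=h(\Lambda)-h(\Omega). \tag{7}$$

Every subspace $\Omega$ has a *minimal basis* [13]. It consists of polynomial vectors whose values at each $x\in F$ are independent, whose leading coefficient vectors are independent, and whose degrees sum to $h(\Omega)$. A polynomial vector in $\Omega$ is a polynomial combination of this basis, and no summand has larger degree than the vector.

The coefficients of polynomial vectors in $\Omega$ therefore span a space of dimension at most $h(\Omega)+\dim\Omega$. The coefficients of $df_1,\dots,df_{i_0}$ span $F^{P'}$. Hence

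$$h(\Omega_i)\ge P-o(n)\qquad(i\ge i_0). \tag{8}$$

Call a rational function *small* if its numerator and denominator have degree $o(n)$.

**Lemma 3.** *We can choose $E$, an infinite set of $n$ and a constant $\kappa>0$ so that every vector in a minimal basis of $\Omega_s$ has degree at least $\kappa n$. Every small element of $K_s$ then lies in $K_0$.*

*Proof.* Choose the fields $E$ and the infinite set so that $\dim\Omega_s$ is constant and as small as possible. Suppose that, along a subset, a basis vector $\mathbf v=\sum_i\phi_i\,df_i$ has degree $a=o(n)$.

Pick $a+1$ rational numbers $x$ at which all $\phi_i$ are regular. Adjoin the values $f_i(x)$ to $E$ and take the algebraic closure. The transcendence degree stays $o(n)$. The new differential is the old one followed by an $F$-linear map. This map kills $d(f_i(x))=(df_i)(x)$, so it kills $\mathbf v(x)$ at $a+1$ points and hence kills $\mathbf v$. The dimension drops, a contradiction.

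If $\phi=f/g\in K_s$ is small, then $g^2d\phi$ is a polynomial vector in $\Omega_s$ of degree $o(n)$. It must be zero. ∎

We keep this choice of $E$. Attach a form $\omega_i$ to each step not of type (O0):

$$\omega_i=\begin{cases}df_i&\text{for a free polynomial or (O1)},\\ d(u/g)&\text{for (O2)},\\ df_i/f_i&\text{for (O3)}.\end{cases}$$

Then $\Omega_i=\Omega_{i-1}+\langle\omega_i\rangle$. Put $b_i=\deg f_i$ for $i\le i_0$, and $b_i=0$ otherwise. For a proper step, let $z_{i,x}=\operatorname{ord}_x^{\Omega_{i-1}}\omega_i$, with $b_i$ added when $x=\infty$.

**Lemma 4.** *For a step (O1)–(O3) with operands $f,g$ and any $x\in F\cup\{\infty\}$, the form $\omega_i$ is congruent modulo $\langle df,dg\rangle$ to a vector regular at $x$. The first $i_0$ steps are proper. For every proper step, $z_{i,x}\ge0$ and $\sum_xz_{i,x}=o(n)$.*

*Proof.* For (O1), use $dv$ at finite points and $d(v-f/g)$ at infinity.

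For (O2), the function $u/g$ is regular at infinity and wherever $g\ne0$. At a zero of $g$ we have $f\ne0$, and we use $u/g=1/(fg)+v/f$.

For (O3), regularity at infinity follows from (6). At a finite point, one of $f/f_i$ and $g/f_i$ is a unit $\phi$, and $\omega_i\equiv-d\phi/\phi$.

Thus all $z_{i,x}\ge0$. By (7) and (8),

$$\sum_{i\text{ proper}}\Big(b_i-\sum_xz_{i,x}\Big)=h(\Omega_s)\ge P-o(n).$$

Since $\sum_{i\le i_0}b_i\le P$ and each of these $b_i$ grows linearly in $n$, the remaining assertions follow. ∎

### B. Removing the Steps

**Lemma 5.** *For every $C\ge1$ there is a constant $J$ with the following property. Any $J$ elements of $K_s$ that have a common denominator $Z$ of degree at most $\kappa n/2$, and numerators of degree at most $Cn$, are linearly dependent over $E(X)$.*

*Proof.* Suppose that $J$ such elements are independent. Multiplying them by $X^i$ for $0\le i\le Cn$ gives a family $\Phi$ of at least $JCn$ elements independent over $E$. Their numerators have degree at most $2Cn$. Define

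$$V_\mu=\Big\{(a_\phi)\in F^\Phi:\ \sum_\phi a_\phi\,\partial^\beta\phi=0\ \text{ for all multi-indices with }|\beta|<\mu\Big\}.$$

The intersection of all $V_\mu$ is stable under each $\partial_i$. Its reduced echelon basis therefore has entries in $E$, so the intersection is zero.

For $(a_\phi)\in V_\mu$, consider the symmetric tensor $\Theta$ with entries $\sum_\phi a_\phi\,\partial_{i_1}\cdots\partial_{i_\mu}\phi$. It vanishes exactly when $(a_\phi)\in V_{\mu+1}$.

Let $\xi$ annihilate $\Omega_s$, so that $\sum_i\xi_i\partial_i\phi=0$ for all $\phi\in\Phi$. For $\mu\ge1$, differentiate this identity $\mu-1$ times, multiply by $a_\phi$ and sum. Terms with fewer than $\mu$ derivatives on $\phi$ vanish. So the contraction of $\Theta$ with $\xi$ is zero, and by symmetry $\Theta\in\Omega_s^{\otimes\mu}$.

The tensor $Z^{\mu+1}\Theta$ is polynomial, of degree at most $2Cn+\mu\kappa n/2$. Tensor products of minimal basis vectors again form a minimal basis, and they have degree at least $\mu\kappa n$. The coordinates of $Z^{\mu+1}\Theta$ are thus polynomials of degree at most $2Cn-\mu\kappa n/2$.

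It follows that $\dim V_\mu/V_{\mu+1}\le(2Cn+1)s^\mu$, and that the quotient is zero for $\mu>4C/\kappa$. Hence

$$JCn\le(2Cn+1)\sum_{\mu\le4C/\kappa}s^\mu,$$

which bounds $J$. ∎

Let $\mathcal O_i$ be the ring of elements of $K_i$ whose numerator has degree $O(n)$ and whose denominator has degree $o(n)$. A nonzero element of $\mathcal O_i$ has degree at least $-o(n)$. An element of $\mathcal O_i$ of degree at most $o(n)$ is small.

Consider a proper step $i$ that is not of type (O3). Then $\omega_i=dt$, where $t=f_i$ or $t=u/g$. Let $\nabla$ be the derivation of $K_i$ over $K_{i-1}$ with $\nabla t=1$. We have $d\phi\equiv(\nabla\phi)\,dt$ modulo $\Omega_{i-1}$. So the kernel of $\nabla$ is $K_{i-1}$, and

$$\operatorname{ord}_x\nabla\phi\ge\operatorname{ord}_xd\phi-z_{i,x}\quad(x\in F),\qquad \deg\nabla\phi\le\deg\phi-b_i+z_{i,\infty}. \tag{9}$$

**Lemma 6.** *For such a step, $\nabla\mathcal O_i\subset\mathcal O_i$. Each $\phi\in\mathcal O_i$ satisfies $\nabla^J\phi=0$ for a bounded $J$, and*

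$$\phi=\sum_{\alpha<J}a_\alpha t^\alpha,\qquad a_\alpha=\sum_{\beta\ge0}\frac{(-t)^\beta\,\nabla^{\alpha+\beta}\phi}{\alpha!\,\beta!}. \tag{10}$$

*Here $a_\alpha\in\mathcal O_{i-1}$ if $t=f_i$, and $g^Ja_\alpha\in\mathcal O_{i-1}$ if $t=u/g$.*

*Proof.* If $\phi$ has denominator $Z$, then by (9) the denominator of $\nabla\phi$ divides $Z^2\prod_{x\in F}(X-x)^{z_{i,x}}$. Its degree exceeds that of $\phi$ by at most $o(n)$. This proves the first assertion.

It also shows that, for any fixed $J$, the elements $\phi,\dots,\nabla^{J-1}\phi$ have a common denominator of degree $o(n)$. For large $n$ their numerators have degree at most $Cn$, with $C$ independent of $J$. Lemma 5 gives a linear relation among them over $E(X)$.

Let $\psi$ be the derivative of lowest order that occurs in the relation. Then $\psi$ is a $K_{i-1}$-linear combination of $\nabla\psi,\nabla^2\psi,\dots$. Since $\psi$ is algebraic over $K_{i-1}(t)$, it has a Puiseux expansion in descending powers of $t$. Differentiation lowers the leading exponent, so $\psi=0$.

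Formula (10) is now Taylor's formula, and $\nabla a_\alpha=0$. The last assertion follows from the expression for $a_\alpha$. ∎

**Lemma 7.** *No step of type (O3) is proper.*

*Proof.* Assume that none of the first $i$ steps is a proper (O3) step. We claim that, for every nonzero vector $\mathbf a$ with boundedly many entries in $\operatorname{Frac}\mathcal O_i$, there is a nonzero $\psi\in K_i$ with

$$\sum_{x\in F}|\operatorname{ord}_x\mathbf a-\operatorname{ord}_x\psi|=o(n). \tag{11}$$

The lemma follows from the claim. Indeed, if $f_{i+1}$ is a gcd of $f$ and $g$, apply (11) to $(f,g)$. Then $f_{i+1}/\psi$ is small, and Lemma 3 gives $f_{i+1}\in K_i$.

We prove the claim by induction on $i$. For $i=0$, clear denominators and take a gcd in $E[X]$. A step that is not proper changes nothing, so let step $i$ be proper.

Scaling $\mathbf a$ by a nonzero element of $K_i$ does not affect the claim. By Lemma 6 and a bounded number of Euclidean divisions in $t$, we may assume that $\mathbf a=\mathbf a(t)$ is a vector of polynomials in $t$ over $\operatorname{Frac}\mathcal O_{i-1}$. We may also assume that its entries have no common factor and have degree at most a constant $J$.

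Write $t=u/g=t_0+v/f$. For (O2), $t_0=1/(fg)$. In the other cases, take $f=g=1$, $u=v=t$ and $t_0=0$. Define the longer vector

$$\mathbf a'=\big(g^J\mathbf a(\alpha),\ f^J\mathbf a(t_0+\alpha)\big)_{\alpha=0,\dots,J},$$

whose entries lie in $\operatorname{Frac}\mathcal O_{i-1}$. By the induction hypothesis and Lemma 4, it suffices to prove

$$\operatorname{ord}_x\mathbf a-2Jz_{i,x}\le\operatorname{ord}_x\mathbf a'\le\operatorname{ord}_x\mathbf a\qquad(x\in F). \tag{12}$$

If $g(x)\ne0$, then $t$ is regular at $x$, and Lagrange interpolation at $0,\dots,J$ gives the upper bound. Otherwise $f(x)\ne0$, and the same argument applies to $t-t_0$.

For the lower bound, put $z=z_{i,x}$ and $\pi=(X-x)^{2z}$. Let the entry $a_1$ have the least order $r=\operatorname{ord}_x\mathbf a$. Each ratio $a_j/a_1$ is regular at $x$. If $z=0$, then $\nabla$ preserves regularity at $x$. If $z\ge1$, then by (6) and (9) it lowers the order by at most $1+z\le2z$. In both cases, the Taylor series of $(a_j/a_1)(t+\pi Y)$ in $Y$ has regular coefficients.

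The entries have no common factor, so $1/a_1$ is a combination of these ratios with coefficients in $K_{i-1}[t]$. The coefficients of $1/a_1(t+\pi Y)$ therefore have orders bounded below.

For power series with this property, the least order of a coefficient is additive under multiplication. For $a_1(t+\pi Y)$ and its reciprocal, the two least orders sum to zero. The constant terms show that they are at most $r$ and $-r$, so equality holds in both cases. Hence all coefficients of $\mathbf a(t+\pi Y)$ have order at least $r$, and those of $\mathbf a(t+Y)$ have order at least $r-2Jz$. Substituting $Y=\alpha-u/g$ and $Y=\alpha-v/f$ proves (12). ∎

Lemma 6 therefore applies to every proper step. Apply it in turn to the free polynomials. For these, $b_i=\deg t$, so (9) and (10) give $\deg(a_\alpha t^\alpha)\le\deg\phi+o(n)$. We obtain the following fact.

**(M)** *Each $\phi\in\mathcal O_{i_0}$ is, in a unique way, a polynomial of bounded degree in the free polynomials with coefficients in $\mathcal O_0$. Every monomial that occurs has degree in $X$ at most $\deg\phi+o(n)$.*

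After multiplication by a monomial, the same degree bound holds for Laurent polynomials.

### C. The Quotients Are Never Public

**Lemma 8.** *There is no nonzero $(A_0,\dots,A_\ell)\in\mathcal O_s^{\ell+1}$ with*

$$\deg\frac{A_j}{\eta_j}\le-\theta n+o(n)\quad(1\le j\le\ell),\qquad \deg\Big(A_0+\sum_{j=1}^{\ell}\frac{A_j}{\eta_j}\Big)\le-\rho n+o(n). \tag{13}$$

*Proof.* Suppose that such a vector has entries in $\mathcal O_i$, where step $i>i_0$ is proper. The derivation $\nabla$ kills each $\eta_j$, so by (9) it preserves (13). The last nonzero derivative of the vector has entries in $\mathcal O_{i-1}$. Repeating this, we may assume that all entries lie in $\mathcal O_{i_0}$.

Let $\mu$ be a Laurent monomial that occurs in $A_j/\eta_j$. By (M), $\deg\mu\le-\theta n+o(n)$, so $\mu$ does not occur in $A_0$.

If $\mu$ also occurred in $A_i/\eta_i$ with $i\ne j$, then $\mu\eta_i$ and $\mu\eta_j$ would both have nonnegative exponents. So would $\mu\gcd(\eta_i,\eta_j)$, although its degree is negative by (5).

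Thus $\mu$ survives in the last sum in (13), and (M) gives $\deg\mu\le-\rho n+o(n)$. But $\deg\mu\ge-w(\eta_j)n$, which contradicts (5). Hence $A_j=0$ for $j\ge1$, and then $A_0=0$. ∎

**Lemma 9.** *The steps that produce $l_1,\dots,l_\ell$ are proper.*

*Proof.* Let $\mathcal O^{(j)}$ be the ring reached after $l_j$, with $\mathcal O^{(0)}=\mathcal O_{i_0}$. We prove the following statement by induction on $j$. If $\phi\in\mathcal O^{(j)}$, the elements $a_1,\dots,a_\ell\in\mathcal O_0$ are small, and

$$\deg\Big(\phi-\sum_i a_iN/\eta_i\Big)\le o(n),$$

then $a_i=0$ for all $i>j$.

By (5), the Laurent monomials $N/\eta_i$ are distinct and their degrees grow linearly in $n$. Each has a negative exponent, so none occurs in an element of $\mathcal O^{(0)}$. The case $j=0$ follows from (M).

Assume the statement for $j-1$. Since $\deg(l_j-N/\eta_j)\le0$, it shows that $l_j\notin\mathcal O^{(j-1)}$. So the step producing $l_j$ is proper. Let $\nabla$ be its derivation, and take $\phi\in\mathcal O^{(j)}$ as above.

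By (9), the element $a=\nabla\phi$ has degree at most $o(n)$. It is therefore small, and it lies in $\mathcal O_0$ by Lemma 3. Then $\phi-al_j\in\mathcal O^{(j-1)}$ satisfies the hypothesis with $a_j-a$ in place of $a_j$. This proves the statement for $j$. ∎

**Lemma 10.** *For any fixed $s,C$ and all large $n$, no run over $F$ with at most $s$ terms, each of degree at most $Cn$, has a public term equal to some $l_j$.*

*Proof.* Suppose that such runs exist for infinitely many $n$, and apply the preceding lemmas to them. Let $\Lambda$ be the span of the differentials of the public terms produced so far, and let $\Omega$ be the span for all terms so far. Then

$$\Omega=\Lambda+\langle dN,dl_1,\dots,dl_\ell\rangle,\qquad de_j\equiv\eta_j\,dl_j-dN\pmod\Lambda. \tag{14}$$

By Lemmas 4 and 9, the forms $dN,dl_1,\dots,dl_\ell$ are independent modulo $\Lambda$ when the second phase begins. At the end they are dependent. Take $\Lambda$ and $\Omega$ just before the first step that makes them dependent. The form $\omega$ of that step satisfies

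$$\omega\equiv A_0\,dN+\sum_jA_j\,dl_j\equiv\Big(A_0+\sum_j\frac{A_j}{\eta_j}\Big)dN+\sum_j\frac{A_j}{\eta_j}\,de_j\pmod\Lambda \tag{15}$$

with $(A_0,\dots,A_\ell)\ne0$.

The coefficients $A_j$ lie in $K_s$. Indeed, $\omega$ is $dt$ or $dt/t$, where $t$ is algebraic over the field generated over $E(X)$ by the earlier public terms, $N$ and the $l_j$. Implicit differentiation of its minimal polynomial gives (15).

Initially $h(\Lambda)\le\sum_a\deg g_a+\sum_j\deg\eta_j$. By (7) and the first part of Lemma 4, a step with public operands cannot increase $h(\Lambda)$, so this bound still holds.

At a finite point, use the basis $dN,dl_1,\dots,dl_\ell$ of $\Omega/\Lambda$. At infinity, use $X^{-\deg N}dN$ and the forms $X^{-\deg e_j}de_j$. Each basis is regular at its point. Let $\zeta_x\ge0$ be $\operatorname{ord}^\Lambda_x$ of its wedge product. By (7), (8) and (14),

$$\sum_x\zeta_x=h(\Lambda)-h(\Omega)+\deg N+\sum_j\deg e_j-\sum_j\deg\eta_j\le o(n).$$

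By Lemma 4, $\omega$ is congruent modulo $\Lambda$ to a regular vector at every point. Cramer's rule shows that its coordinates in the basis chosen at $x$ have order at least $-\zeta_x$. At the finite points, this says that the $A_j$ have denominators of degree $o(n)$. At infinity, it gives (13), and in particular $\deg A_j=O(n)$. This contradicts Lemma 8. ∎

## V. The Lower Bound for Multi-Modular Systems

**Theorem 1.** *Fix a pattern and rational numbers $\rho,\theta$ with $0<\theta<\min_iw(m_i)$ and $\rho>\rho^*(\theta)$. Suppose that $(\rho_2,\theta_2)$ is feasible for some realization, and let $\rho_1,\theta_1$ be rational with*

$$\rho<\rho_1<\rho_2,\qquad\theta<\theta_1<\theta_2 .$$

*For every $T$, there is a realization for which $(\rho_1,\theta_1)$ is feasible, together with integers $0\le N<M^\rho$ and erroneous remainders with errors at most $M^\theta$, that has the following property.*

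*Every formula with at most $T$ operations and inputs $g_1,\dots,g_S$, $\tilde r_1,\dots,\tilde r_L$, $M$, $M^\rho$, $M^\theta$ differs from all of $n_1,\dots,n_L$ for all large $M$.*

*Proof.* Choose $s$ and $C$ large in terms of $T$, $\rho$ and the pattern. Then choose $n$ so large that Lemmas 2 and 10 apply.

Consider the complex vectors $\mathbf c$ for which some run over $\mathbb C$, with at most $s$ terms of degree at most $Cn$, makes some $l_j$ public. Rules (O0)–(O3) are described by polynomial equations and inequations in finitely many coefficients. By quantifier elimination for algebraically closed fields, this set is constructible over $\mathbb Q$, and its description is also valid over $F$. By Lemma 10 it omits the generic point. So it lies in a hypersurface.

Choose a general vector $\mathbf c$ of positive integers outside this hypersurface. Then (3) is a realization for which $(\rho_1,\theta_1)$ is feasible. We may also require that the polynomial remainder of $N$ modulo each $m_i$ has degree exactly $\deg m_i-1$.

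Compute $l_j=\lfloor N/\eta_j\rfloor$, $n_i$ and $r_i$ in $\mathcal R$. The element $r_i$ differs from the polynomial remainder by a constant multiple of $m_i$. So both $r_i$ and $m_i-r_i$ have degree at least $\deg m_i-1$, which exceeds $\deg e_j$. For $m_i$ in group $j$, it follows that

$$\tilde r_i:=r_i+e_j=|y_j|_{m_i}.$$

At $X=\nu!$ with $\nu$ large, this is a valid instance with $0\le N<M^\rho$ and errors at most $M^\theta$. The numbers $M$, $M^\rho$ and $M^\theta$ are powers of $X$.

Suppose that a formula with at most $T$ operations returns $n_i$ for infinitely many $\nu$. By Lemma 1, it produces the polynomial $n_i$ by steps (O0)–(O3). Its inputs are obtained from the $g_a$ and $y_j$ in a bounded number of steps, and

$$l_j=(n_im_i+\tilde r_i-y_j)/\eta_j .$$

This gives a run of the excluded kind, a contradiction. ∎

A closed form contains finitely many formulas, so it fails on all large members of one such sequence. Proposition 2 and Theorem 1 thus show that the staircase $\rho^*(\theta)$ is the exact limit of what closed forms can guarantee. Points on the staircase itself are not classified here.

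**Corollary 1.** *Let $L\ge2$, and let $\varepsilon,\rho_1,\theta_1$ be rational with $0<\varepsilon<\theta_1<1$ and $1+\varepsilon<\rho_1<L-(L-1)\theta_1$. Every closed form fails at range $M^{1+\varepsilon}$ and error bound $M^\varepsilon$ on arbitrarily large pairwise co-prime moduli $m_1,\dots,m_L$ of size $M^{1+o(1)}$ for which $(\rho_1,\theta_1)$ is feasible.*

*Proof.* Take $m_i=g_i$ with all weights $1$. No groups merge, so $\rho^*(\varepsilon)=1$. Choose $\rho_2>\rho_1$ and $\theta_2\in(\theta_1,1)$ with $\rho_2+(L-1)\theta_2<L$, and consider moduli in $[M,2M]$.

In a collision for $(M^{\rho_2},M^{\theta_2})$, all $k_i$ are nonzero. There are $O(M^{\rho_2+(L-1)\theta_2})$ choices for the products $k_im_i$, and each product has $M^{o(1)}$ divisors. So only $o(M^L)$ tuples of moduli have a collision. A positive proportion of all tuples are pairwise co-prime. Hence $(\rho_2,\theta_2)$ is feasible for some realization, and Theorem 1 applies. ∎

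Taking $L=2$, $\rho_1=3/2-\varepsilon$ and $\theta_1=1/2-\varepsilon$, with $\varepsilon<1/4$, gives the statement in the abstract.

**Example 1.** Let $(m_1,m_2,m_3)=(g_1g_2,g_1g_3,g_2g_3)$ with all weights $1$. Then $\rho^*(\theta)=3$ for $\theta\le1$, and $\rho^*(\theta)=2$ for $\theta>1$.

Take $M=b^2$ and $(g_1,g_2,g_3)=(b^2,b^2+1,b^2+b+1)$. The differences in a collision give a relation $xg_1+yg_2+zg_3=0$, that is,

$$b^2(x+y+z)+bz+(y+z)=0 .$$

If $|x|,|y|,|z|<b/3$, this forces $x=y=z=0$. The products $k_im_i$ then equal one multiple of $g_1g_2g_3$. So every pair with $\rho<3$ and $\theta<3/2$ is feasible.

By Theorem 1, closed forms can guarantee no rational point of the rectangle $2<\rho<3$, $1<\theta<3/2$, even among moduli for which that point is feasible.

**Remark 1.** Theorem 1 is a worst-case statement, and special moduli can do better. For instance, Algorithm 1 of [4] gives a power gain in closed form when $|m_2|_{m_1}$ is about $\sqrt{m_1}$.

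## VI. Two-Modular Systems with Precomputation

We now show that, for two moduli, the difficulty lies entirely in finding the parameters of the level. Given $D_j$ and $\sigma_j$, the tables in Algorithm 2 of [4] can be replaced by four candidates.

**Algorithm 1.**

1. Put $p=\lfloor D_j/m_1\rfloor$, $q=\lfloor D_j/m_2\rfloor$, $z=\tilde r_1-\tilde r_2$ and $k_0=[qz/m_1]$. Let $\bar p$ be the inverse of $p$ modulo $q$.
2. Let $\hat n_2$ range over $q$ and the three values $|k\bar p|_q$ with $|k-k_0|\le1$. For each value, put $\hat n_1=[(\hat n_2m_2-z)/m_1]$.
3. Output the pair that satisfies $0\le\hat n_im_i<D_j$ for $i=1,2$ and $-m\sigma_j/2\le z-\hat n_2m_2+\hat n_1m_1<m\sigma_j/2$.

**Theorem 2.** *If $1\le j\le K+1$, $0\le N<D_j$ and (2) holds, then Algorithm 1 outputs $(n_1,n_2)$.*

*Proof.* Since $|p_{j+1}m_1-q_{j+1}m_2|=m\sigma_{j+1}<m_1$, we have $(p,q)=(p_{j+1},q_{j+1})$ and $0\le n_2\le q$. Put $k=n_2p-n_1q$. From $z=n_2m_2-n_1m_1+\triangle r_1-\triangle r_2$ and (1),

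$$\Big|\frac{qz}{m_1}-k\Big|\le\frac{q(\sigma_{j+1}+\sigma_j/2)}{\Gamma_1}<\frac32 .$$

Hence $|k-k_0|\le1$. Since $n_2\equiv k\bar p\pmod q$, it is one of the candidates. By (2), the corresponding $\hat n_1$ equals $n_1$, and this pair passes Step 3.

Suppose that two different pairs pass, and write their difference as $(k_1,k_2)=x(p_j,q_j)+y(p,q)$. Step 3 and (1) give $|x\sigma_j-y\sigma_{j+1}|<\sigma_j$. So either $x=0$ and $y\ne0$, or $xy>0$. In both cases $|k_1|\ge p$ and $|k_2|\ge q$. Then $\max_i|k_i|m_i\ge D_j$, which contradicts Step 3. ∎

**Corollary 2.** *No closed form computes $D_j$ from $m_1$, $m_2$ and $j$ for all co-prime moduli and all levels.*

*Proof.* Suppose that one does. Take the instances of Corollary 1 with $L=2$ and $T$ large, ordered so that $m_1<m_2$. Let $j$ be the last index with $\sigma_j>4M^{\theta_1}$. The vector $(p_{j+1},q_{j+1})$ is not a collision, so $D_j>M^{\rho_1}>m_2$ and $j\ge1$. Thus Theorem 2 applies.

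By Lemma 1, $j$ is bounded along the sequence. Infinitely many instances therefore share the same $j$, the same formula for $D_j$, and the same correct candidate in Step 2. The candidates do not involve $\sigma_j$. Together these give one formula for $n_2$ whose length does not depend on $T$, contrary to Theorem 1. ∎

**Example 2.** Take the moduli $m_1=234$ and $m_2=377$ of [4], with $j=4$. Then $\sigma_4=3$, $D_4=1885$ and $(p,q)=(8,5)$. For $N=1500$ with errors $9$ and $-9$, we get $z=-255$ and $k_0=-5$. The candidates for $n_2$ are $3,0,2,5$, and Step 3 selects $(n_1,n_2)=(6,3)$.

## VII. Conclusion

We have determined, on the scale of exponents and apart from the boundary, what closed forms can guarantee in robust remaindering. For every fixed pattern of common factors, the multi-stage robust CRT is optimal in the worst case over the moduli. Any further power gain from a reduced dynamic range requires special moduli, precomputed data, or an unbounded number of operations. For two moduli, one run of the Euclidean algorithm supplies all the data needed.

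Two questions remain open. Our proof gives no explicit growth rate for the number of operations, and it does not show that closed forms fail for most moduli.
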